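# On Regularization for BART: An Oracle Inequality for Every Tree Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian forests seldom overfit, and the credit usually goes to a prior that makes large trees very unlikely. Ročková and Saha (2019) altered the BART prior to strengthen this penalty, and later theory has largely kept their alteration. We show that no such penalty is needed. In Gaussian regression with a fixed number of trees, for *every* prior on tree partitions and every design, the ordinary posterior satisfies an oracle inequality that depends on prior mass alone. Its constant is free of the sample size and grows like $\sqrt p$ in the number of predictors, which is sharp up to powers of $\log p$. For Galton-Watson priors, including critical and supercritical ones, the constant is polylogarithmic in $p$, and the result extends to unknown variance and binary outcomes. We then find the exact worst-case concentration rate as a function of the splitting probabilities. The best rate is reached if and only if the customary tail inequality for total progeny holds *in the opposite direction*.

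## 1 Bayesian Trees and Overfitting

A regression tree with enough leaves reproduces any data set, and classical CART has to be pruned for this reason. Bayesian CART (Chipman et al., 1998; Denison et al., 1998) and BART (Chipman et al., 2010) replace pruning with a prior. How hard this prior must work is a basic question about these methods.

The existing theory asks a great deal of it. Ročková and van der Pas (2020) proved near-minimax posterior concentration when the number of leaves $K$ satisfies
$$\Pi(K>k)\lesssim e^{-Ck\log k}.\tag{1}$$
Ročková and Saha (2019), referred to below as RS19, viewed the BART prior as a heterogeneous Galton-Watson process. They secured (1) by replacing its polynomially decaying splitting probability with an exponentially decaying one. This modification became the standard assumption, for instance in Jeong and Ročková (2023), Heo and Jeong (2026) and Ji and Peng (2026). When the tail of $K$ is only exponential, the underlying sieve argument survives at the cost of a logarithm. For a polynomial tail it breaks down.

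Two lines of work avoid tail conditions. One raises the likelihood to a power smaller than one, after which prior mass suffices (Zhang, 2006; Bhattacharya et al., 2019; for forests, Linero and Yang, 2018). The resulting fractional posterior is not the one that BART computes. The other, which is closest to ours, is due to Diaconis and Freedman (1993) and Coram and Lalley (2006). They proved consistency of step function priors in binary regression with one predictor, for any unbounded distribution of the number of steps and any truth other than the constant $1/2$. Coram and Lalley gave no rates, but suggested that long tails speed up concentration. RS19 describe a trade-off in which overly long tails invite overfitting.

We show that in the regression model of RS19 there is no trade-off. For an arbitrary prior on the partitions, Theorem 7.1 gives
$$\mathbb E_0\int\|f-f_0\|_n^2\,d\Pi(f\mid Y)\le C\sqrt p\,\log^4(2p)\,\inf_\rho\Big\{\int\|f-f_0\|_n^2\,d\rho+\frac{1+\mathrm{KL}(\rho\,\|\,\Pi)}n\Big\},$$
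where $\rho$ ranges over probability measures and $C$ depends only on the number of trees and the prior variance of the step heights. Thus the actual posterior obeys, up to this factor, the bound known for fractional posteriors. For Galton-Watson priors we also prove a matching lower bound on the rate. It shows that a lighter tail never improves the rate, and that the prior of RS19 is the most aggressive one that does not spoil it. With many predictors, that prior can be inconsistent where the original BART prior converges at a polynomial rate.

The explanation lies in the step heights. Integrating out the height of a leaf with $m$ observations costs about $\frac12\log m$, the Occam factor of MacKay (1992). A tree can be described with a comparable number of bits per leaf, so large leaves pay for their own complexity. Leaves with a handful of observations do not, and they are the main difficulty. We prove that a tree cannot scatter them freely. They always lie in one of a small family of containers, where the likelihood detects their excess variance.

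Section 2 introduces the models and priors, and Section 3 the prior mass framework. Section 4 determines the tail of total progeny. Section 5 shows how leaves regularize. Sections 6 and 7 treat prior and posterior concentration. A discussion follows in Section 8, and the main theorems are proved in Section 9.

## 2 Trees, Forests and Their Priors

The inputs $x_1,\dots,x_n\in[0,1]^p$, $n\ge2$, are fixed and arbitrary, and $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. The outputs are independent. Our main model is the first of the following three.

* **(G)** $Y_i\sim\mathcal N(f(x_i),1)$.
* **(V)** $Y_i\sim\mathcal N(f(x_i),\sigma^2)$, with an independent inverse-gamma prior on $\sigma^2$ and true value $\sigma_0^2>0$.
* **(B)** $Y_i\sim\mathrm{Bernoulli}(\mu(f(x_i)))$, where $\mu$ is the normal or logistic distribution function and the true function is bounded.

In (G) and (V), $\mu$ denotes the identity. We write $f_0$, $\mathbb P_0$ and $\mathbb E_0$ for the truth, $|\cdot|$ for the Euclidean norm of a vector, and
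$$u_i=f(x_i)-f_0(x_i),\qquad D=n\|\mu(f)-\mu(f_0)\|_n^2 .$$
In all three models $\mu$ is 1-Lipschitz and $\sum_i\min(u_i^2,1)\le CD$.

**Definition 2.1** (Tree). A tree $\mathcal T$ is obtained from $[0,1]^p$ by successively splitting cells into $\{x_j\le c\}$ and $\{x_j>c\}$, so that both parts contain design points. A cell $\Omega$ is identified with the set of indices of its design points, and $|\Omega|$ is their number.

Deleting a split with an empty side does not affect the values at the design points. Priors that allow empty cells are therefore also covered by Theorem 7.1.

A forest $\mathcal E=(\mathcal T_1,\dots,\mathcal T_T)$ with step heights $\boldsymbol B=(\beta_{t,\Omega})$ defines
$$f_{\mathcal E,\boldsymbol B}(x)=\sum_{t=1}^T\sum_{\Omega\in\mathcal T_t}\beta_{t,\Omega}\,\mathbb I(x\in\Omega),$$
where $\Omega\in\mathcal T$ means that $\Omega$ is a leaf. As in RS19, $T$ is fixed. We use three measures of the size of a tree:
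$$K=\sum_{\Omega\in\mathcal T}1,\qquad L=\sum_{\Omega\in\mathcal T}\log|\Omega|,\qquad \Phi_M=\sum_{\Omega\in\mathcal T}M\log\Big(1+\frac{|\Omega|}M\Big)\quad(M\ge1).$$
For a forest, each is summed over the trees. The quantity $\Phi_M$ increases with $M$, and
$$M\log(1+m/M)\ge\tfrac12\min(m,M).\tag{2}$$

### 2.1 Prior on Partitions

Unless stated otherwise, $\pi(\mathcal E)$ is **any** probability distribution on forests. It may depend on $n$ and on the design, and the trees need not be independent.

A *Galton-Watson prior* grows the trees independently. A cell of depth $d$ that admits a split is split with probability $q_d>0$. The variable and the cut point are drawn uniformly from those available, so that each available split has conditional probability at least $1/(np)$. Chipman et al. (2010) take $q_d=\alpha(1+d)^{-\gamma}$ with $\alpha<1$. RS19 take $q_d\propto\alpha^d$ with $\alpha<1/2$.

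### 2.2 Prior on Step Heights

Given $\mathcal E$, the heights are iid $\mathcal N(0,\tau^2)$. RS19 use $\tau^2=1/T$. The joint prior is denoted by $\Pi$.

Constants $C,c$ may change from line to line. They depend only on $T$ and $\tau$, together with $\sigma_0$ and the variance prior in (V), or the link and a bound on $\|f_0\|_\infty$ in (B). Any further dependence is stated.

## 3 The Prior Mass Lens

All our upper bounds are in terms of
$$R=1-\log\int e^{-|u|^2}d\Pi=1+\inf_\rho\Big\{\int n\|f-f_0\|_n^2\,d\rho+\mathrm{KL}(\rho\,\|\,\Pi)\Big\},\tag{3}$$
where the second equality is the Gibbs variational formula. The usual prior mass condition $\Pi(\|f-f_0\|_n\le\varepsilon_n)\ge e^{-dn\varepsilon_n^2}$ implies $R\le1+(d+1)n\varepsilon_n^2$.

The devices in this section are standard (Barron et al., 1999; Ghosal and van der Vaart, 2007). Let $\Lambda$ be the likelihood ratio with respect to $\mathbb P_0$.

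**Lemma 3.1.** *There is a constant $c_0$ such that $\mathbb P_0(\int\Lambda\,d\Pi<e^{-c_0r})\le e^{-r}$ for all $r\ge R$ in (G) and (B), and for all $r\ge R+\log n$ in (V).*

*Proof.* By (3), $\Pi(|u|^2\le R)\ge e^{1-R}-e^{-R}\ge e^{-R}$. In (G) and (B), the log-likelihood of $Y_i$ has second derivative at least $-1$ in $f(x_i)$. Hence $\log\Lambda\ge\langle u,\xi\rangle-|u|^2/2$, where the scores $\xi_i$ are independent, centered and uniformly sub-Gaussian. Jensen's inequality for the prior conditioned on $\{|u|^2\le R\}$ gives
$$\log\int\Lambda\,d\Pi\ge-\tfrac32R+\langle\bar u,\xi\rangle$$
with a deterministic $\bar u$ satisfying $|\bar u|^2\le R$. The last term is below $-Cr$ with probability at most $e^{-r^2/R}\le e^{-r}$.

In (V), condition also on $1\le\sigma^2/\sigma_0^2\le1+1/n$, which has prior probability at least $c/n$. On this set $\log\Lambda\ge-\frac12+\langle u/\sigma^2,Y-f_0\rangle-|u|^2/(2\sigma_0^2)$, and the same argument applies. ∎

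Put $z=(c_0+1)r\geq 1$. We call $r$ *admissible* if it is as in Lemma 3.1 and, in model (V), $z\le n/16$. From now on an admissible $r$ is fixed.

**Definition 3.1** (Negligible set). A set $\mathcal A$ of parameters is negligible if some test $\phi$ satisfies $\mathbb E_0\phi+\int_{\mathcal A}\mathbb E_f(1-\phi)\,d\Pi\le Ce^{-z}$.

Sets of prior probability at most $Ce^{-z}$ are negligible, and so is a union of boundedly many negligible sets. By Bayes' formula, Fubini's theorem and Lemma 3.1, a negligible set satisfies
$$\mathbb E_0\Pi(\mathcal A\mid Y)\le\mathbb E_0\phi+e^{-r}+e^{c_0r}\int_{\mathcal A}\mathbb E_f(1-\phi)\,d\Pi\le Ce^{-r}.\tag{4}$$

In (V) the set $\{\sigma>2\sigma_0\}$ is negligible, because the test $\mathbb I(|Y-f_0|^2\ge2n\sigma_0^2)$ has both errors at most $e^{-n/16}$. We discard this set. In each model there is then a constant $\bar\sigma$ such that, under the truth and under every remaining parameter,
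$$\mathbb P_f\big(\langle Y-\mu(f),a\rangle\ge y\big)\le e^{-y^2/(2\bar\sigma^2|a|^2)}\qquad(a\in\mathbb R^n,\ y>0).\tag{5}$$

## 4 Total Progeny of the Galton-Watson Prior

Let $X\le\infty$ be the total progeny of the branching process in which every node of depth $d$ splits with probability $q_d$, whether or not data remain. Put $K_\infty=(X+1)/2$. The size of a tree drawn from the Galton-Watson prior is stochastically at most $K_\infty$. Define
$$I(k)=-\log\mathbb P(K_\infty\ge k),\qquad W(k)=\sum_{i=1}^{k-1}\log\frac1{q_{\lfloor\log_2i\rfloor}} .$$

**Lemma 4.1.** *If $(q_d)$ is non-increasing, then $W(k)-k\log4\le I(k)\le W(k)$, and $W(jk)\ge jW(k)$ for all integers $j,k\ge1$.*

*Proof.* Mark each node of depth $d$ in the infinite binary tree independently with probability $q_d$. Then $K_\infty\ge k$ if and only if some set of $k-1$ nodes, closed under taking ancestors, is entirely marked. There are at most $4^k$ such sets. The $i$-th shallowest node of any of them has depth at least $\lfloor\log_2i\rfloor$, with equality for the first $k-1$ nodes in breadth-first order. This gives both bounds on $I$. The last claim holds because the summands of $W$ are non-negative and non-decreasing. ∎

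For the original BART prior, $I(k)=\gamma k\log\log k+O(k)$, so (1) is false. For the prior of RS19, $I(k)\asymp k\log k$. For $q_d\equiv\alpha>1/2$, the process survives with positive probability and $I$ is bounded.

## 5 Regularization by the Leaves

### 5.1 Trees as Codewords

The usual count of trees charges $\log(np)$ for each split. The next lemma replaces $n$ with the sizes of the leaves.

**Lemma 5.1.** *There are weights $w(\mathcal T)$ with $\sum_{\mathcal T}w(\mathcal T)\le1$ and $\log(1/w(\mathcal T))\le2L+K\log(64p)$.*

*Proof.* A split of a given cell is determined by its variable, the side on which the smaller child lies, and the size $m$ of that child. Generate a tree by stopping at each cell with probability $1/2$, and otherwise choosing these three items with probability $1/(4pm^2)$. These choices have total mass less than one. Each tree therefore gets weight at least $2^{-(2K-1)}\prod_v(4pm_v^2)^{-1}$, where $v$ runs over the internal nodes.

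If $v$ has $n_v$ points and its children have $n_v'$ and $n_v''$, then $m_v\le2n_v'n_v''/n_v$. The product of these ratios telescopes, so $\prod_vm_v\le2^{K-1}n^{-1}\prod_{\Omega\in\mathcal T}|\Omega|$. The bound follows. ∎

We now weight tests by code length, in the spirit of Barron and Cover (1991).

**Lemma 5.2.** *Off a negligible set, $D\le C\,[L(\mathcal E)+K(\mathcal E)\log(2p)+z]$.*

*Proof.* Round each height $\beta_{t,\Omega}$ towards zero to $k_{t,\Omega}/|\Omega|$, with $k_{t,\Omega}\in\mathbb Z$. The rounded forest $\tilde f$ satisfies $n\|f-\tilde f\|_n^2\le TK$. Give it the weight
$$e^{-H}=\prod_tw(\mathcal T_t)\prod_{t,\Omega}\frac1{3(1+|k_{t,\Omega}|)^2}.$$
These weights sum to at most one, and $H\le4L+K\log(192p)+2\sum\log(1+|\beta_{t,\Omega}|)$. By Markov's inequality given $\mathcal E$, the last sum exceeds $K\log(1+\tau)+z$ with prior probability at most $e^{-z}$.

Let $a=\mu(\tilde f)-\mu(f_0)\in\mathbb R^n$. Reject if $\langle Y-\mu(f_0),a\rangle\ge|a|^2/2$ for some rounded forest with $|a|^2\ge32\bar\sigma^2(H+z)$. By (5) and a union bound, the type I error is at most $e^{-z}$.

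Suppose the rounding of $f$ has $|a|^2\ge\max\{32\bar\sigma^2(H+z),16TK\}$. Then $\langle\mu(f)-\mu(f_0),a\rangle\ge\frac34|a|^2$, and by (5) the type II error at $f$ is at most $e^{-z}$. Every other $f$ has $D\le2|a|^2+2TK\le C(H+K+z)$. ∎

### 5.2 Penalties à la Occam

A tree with many leaves is unlikely to be close to any fixed function, whatever the other trees do.

**Lemma 5.3.** *Fix $M\ge1$ and $t\le T$. Let $\mathcal L$ be a collection of leaves of $\mathcal T_t$ determined by $\mathcal E$, and let $S$ be their union. With prior probability at least $1-e^{-z}$,*
$$\sum_{\Omega\in\mathcal L}M\log\Big(1+\frac{|\Omega|}M\Big)\le C\Big[\sum_{i\in S}\min(u_i^2,1)+Mz\Big].$$

*Proof.* Write $\psi(v)=\min(v^2,1)$ and $g(y)=\sup_a\mathbb E\,e^{-y\psi(\beta+a)}$, where $\beta\sim\mathcal N(0,\tau^2)$. We first show that $g(y)\le(1+y)^{-c}$ for all $y\ge0$. For $y$ above a constant $y_0$,
$$g(y)\le e^{-y}+(1+2\tau^2y)^{-1/2}\le(1+y)^{-1/4}.$$
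For $y\le y_0$, the bound $\mathbb P(|\beta+a|\ge\tau/2)\ge1/2$ gives $g(y)\le\frac12(1+e^{-y\psi(\tau/2)})\le e^{-cy}\le(1+y)^{-c}$.

Condition on $\mathcal E$ and on the heights of the other trees. On a leaf $\Omega$ of $\mathcal T_t$ we have $u_i=\beta_{t,\Omega}+a_i$ with fixed $a_i$. By convexity,
$$\mathbb E\exp\Big(-\frac1M\sum_{i\in\Omega}\psi(u_i)\Big)\le\frac1{|\Omega|}\sum_{i\in\Omega}\mathbb E\,e^{-|\Omega|\psi(u_i)/M}\le\Big(1+\frac{|\Omega|}M\Big)^{-c}.$$
The leaves have independent heights. Multiply over $\mathcal L$ and apply Markov's inequality. ∎

**Corollary 5.1.** *There are a constant $M_0\ge2$ and a number $A=C\log(2p)$ such that, for each $M\ge M_0$, off a negligible set,*
$$D+\Phi_M(\mathcal E)\le A\,K(\mathcal E)+CMz.\tag{6}$$
*The constants do not depend on $M$.*

*Proof.* Lemma 5.3, applied to all the leaves of each tree, gives $\Phi_M\le C(D+Mz)$. With Lemma 5.2 this yields $D+\Phi_M\le C_1[L+K\log(2p)+Mz]$. Since $\log m\le\log M_0+\log(1+m/M_0)$, we have $L\le K\log M_0+\Phi_M/M_0$. Take $M_0=\max(2,2C_1)$ and absorb the last term. ∎

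The term $AK$ in (6) can itself be absorbed unless the average of $M\log(1+|\Omega|/M)$ over the leaves is below $2A$. *A forest can therefore overfit only if most of its leaves are tiny.* The next two subsections exclude this possibility in different ways.

### 5.3 Trees as Supermartingales

A supercritical tree has many tiny leaves, but it cannot produce them without leaving larger ones behind. We use the node-by-node exploration of RS19, with each node weighted according to the data it holds.

**Lemma 5.4.** *Consider a Galton-Watson prior with $q_d\le\alpha<1$ for all $d$. There is $C_\alpha$, depending only on $\alpha$, with the following property. For each $\delta\in(0,1]$ there is $m_1\le(C_\alpha/\delta)^{C_\alpha}$ such that, for all $M\ge m_1$,*
$$\Pi\big(K(\mathcal T)>\delta\,\Phi_M(\mathcal T)+C_\alpha m_1^2z\big)\le e^{-z}.$$

*Proof.* Put $\bar\alpha=1-\alpha$ and $\eta=\bar\alpha\delta/8$. Define $\theta\in(0,1)$ by $2^\theta=2-\bar\alpha/2$, and let $m_1=\eta^{-1/(1-\theta)}$. Then $\eta m_1=m_1^\theta\ge1$. Set
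$$G(m)=(m^\theta-\eta m)_+\le\eta m_1,\qquad V(m)=1-\tfrac\delta2\min(m,m_1).$$
Explore the tree one node at a time. Let the score be the sum of $G(|\Omega|)$ over the nodes in the queue, plus the sum of $V(|\Omega|)$ over the finished leaves. Exploring a node with $m$ points changes the score by some $\Delta$ with $|\Delta|\le2m_1$. The node becomes a leaf with conditional probability at least $\bar\alpha$.

* If $m=1$, it is a leaf and $\Delta=\eta-\delta/2\le0$.
* If $2\le m\le m_1$, two children score at most $2^{1-\theta}m^\theta-\eta m$, and a leaf scores at most the smaller amount $1-\eta m$. Hence
$$\mathbb E\Delta\le\alpha2^{1-\theta}m^\theta+\bar\alpha-m^\theta=\bar\alpha-\tfrac32\bar\alpha\,(m/2)^\theta\le-\bar\alpha/2 .$$
* If $m>m_1$, then $G(m)=0$ and $V(m)<0$. Hence
$$\mathbb E\Delta\le2\eta m_1+\bar\alpha(1-\delta m_1/2)=\bar\alpha-2\eta m_1\le-\bar\alpha/2 .$$

Let $\lambda=\bar\alpha/(8m_1^2)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\lambda\Delta}\le1$ in every case. The exploration ends within $2n$ steps, so
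$$\mathbb E\exp\Big(\lambda\sum_{\Omega\in\mathcal T}V(|\Omega|)\Big)\le e^{\lambda G(n)}\le e .$$
By (2), $\sum_\Omega V(|\Omega|)\ge K-\delta\Phi_M$. Markov's inequality completes the proof. ∎

### 5.4 Containers for Small Leaves

An arbitrary prior may well favor tiny leaves, and then the data must reject them. Such leaves inflate the variance of the observations they contain. The following test detects this on any set that is not too expensive to name.

**Lemma 5.5.** *Assume (G). Let $H(U)\in[0,\infty]$, $U\subset\{1,\dots,n\}$, satisfy $\sum_Ue^{-H(U)}\le1$. Off a negligible set, simultaneously for all $U$,*
$$\sum_{i\in U}u_i^2\le8\sqrt{|U|(H(U)+z)}+12(H(U)+z).$$

*Proof.* We use Lemma 8.1 of Birgé (2001). If $Q$ is chi-squared with $m$ degrees of freedom and non-centrality $b$, so that $\mathbb EQ=m+b$, then each of the events
$$Q\ge m+b+2\sqrt{(m+2b)y}+2y,\qquad Q\le m+b-2\sqrt{(m+2b)y}$$
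has probability at most $e^{-y}$.

Reject if $\sum_{i\in U}(Y_i-f_0(x_i))^2>|U|+2\sqrt{|U|y}+2y$ for some $U$, where $y=H(U)+z$. The type I error is at most $e^{-z}$. Suppose $f$ violates the stated bound on $U$, and put $b=\sum_{i\in U}u_i^2$. Since $2\sqrt{2by}\le b/2+4y$, we have $b-2\sqrt{(|U|+2b)y}\ge2\sqrt{|U|y}+2y$. The type II error at $f$ is thus at most $e^{-y}\le e^{-z}$. ∎

The next lemma is purely combinatorial. We borrow the word "container" from Balogh et al. (2015).

**Lemma 5.6.** *For every design and every $M\ge2$ there is a function $H$ with $\sum_Ue^{-H(U)}\le1$ and the following property. Let $\mathcal T$ be any tree, and let $S$ be the union of its leaves with at most $M$ points. Put $\Phi=\Phi_M(\mathcal T)$ and $h=(1+\Phi/M)\log(2pM)$. Then $S\subset U_1\cup U_2$, where*
$$|U_1|\le C\sqrt p\,\Phi,\quad H(U_1)\le Ch,\qquad\quad|U_2|\le C\Phi,\quad H(U_2)\le C\sqrt p\,h .$$
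*Here $C$ is an absolute constant.*

*Proof.* Let $\Omega_1,\dots,\Omega_J$ be the *large* leaves, those with more than $M$ points. By (2),
$$|S|\le2\Phi,\qquad J\le2\Phi/M.\tag{7}$$
We give weight $1/4$ each to $\emptyset$ and $\{1,\dots,n\}$, which settles the cases $S=\emptyset$ and $J=0$. For the other trees we construct descriptions of $U_1$ and of $U_2$, each family with total weight at most one. We divide these weights by four, and let $e^{-H(U)}$ be the sum of all weights given to $U$.

*Step 1: the skeleton.* Keep only those splitting rules of $\mathcal T$ that have large leaves on both sides. With the inherited ancestry, they form a binary tree with $J$ leaves. Send all $n$ points through these rules. A point of $\Omega_k$ obeys every rule on its path in $\mathcal T$, and in particular the retained ones. We thus obtain a tree $\mathcal S$ with leaves $A_k\supset\Omega_k$, and $S=\bigcup_k(A_k\setminus\Omega_k)$. Moreover,
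$$\log|A_k|\le\log M+\log(1+|\Omega_k|/M)+|A_k\setminus\Omega_k|/M .$$
Lemma 5.1 and (7) give $\log(1/w(\mathcal S))\le Ch$.

*Step 2: initial segments.* Sort each $A_k$ by each variable, in increasing and in decreasing order, breaking ties by index. This gives $N=2pJ$ lists that depend only on $\mathcal S$. The leaf $\Omega_k$ consists of the points of $A_k$ in a box. The points excluded by one face of the box form an initial segment, possibly empty, of one list. So $S$ is the union of an $N$-tuple of initial segments, one from each list.

Let $s$ be the power of two with $|S|\le s<2|S|$. Let $\mathcal C(\mathcal S,s)$ be the family of all $N$-tuples of initial segments whose union has at most $s$ points. It has at most $(s+1)^N$ members.

*Step 3: the containers.* Say that a set $U$ *serves* a tuple if at most $2N/\sqrt p$ of its segments are not contained in $U$. Given a non-empty subfamily of $\mathcal C(\mathcal S,s)$, draw a tuple uniformly from it. Let $U$ be the set of points that belong to the union of the tuple with probability at least $1/\sqrt p$. Then $|U|\le s\sqrt p$.

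A segment that is not contained in $U$ must contain the first point of its list that lies outside $U$. This has probability less than $1/\sqrt p$. By Markov's inequality, $U$ serves at least half of the subfamily.

Remove the served tuples and repeat. We obtain at most $1+N\log_2(s+1)\le1+Ns$ containers, depending only on $(\mathcal S,s)$, which together serve all of $\mathcal C(\mathcal S,s)$. Give each the weight $w(\mathcal S)/[2s(1+Ns)]$. The total over all $\mathcal S$ and $s=1,2,4,\dots$ is at most one. Let $U_1$ be a container that serves the tuple of $\mathcal T$. By (7), $|U_1|\le4\sqrt p\,\Phi$ and $H(U_1)\le Ch$.

*Step 4: the remainder.* Let $U_2\subset S$ be the union of the segments that are not contained in $U_1$. It is determined by $\mathcal S$ and by the lengths $a_1,\dots,a_N$ of these segments, where we put $a_i=0$ for a segment contained in $U_1$. Give this description the weight $w(\mathcal S)\prod_i\zeta(a_i)$, with
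$$\zeta(0)=1-\frac1{2\sqrt p},\qquad\zeta(a)=\frac1{4\sqrt p\,a^2}\quad(a\ge1).$$
Note that $\sum_a\zeta(a)\le1$. At most $2N/\sqrt p$ lengths are non-zero. Each point belongs to $2p$ lists, so $\sum_ia_i\le2p|S|$. Using $\log a\le\log(pM)+a/(pM)$, we find
$$\sum_i\log\frac1{\zeta(a_i)}\le\frac N{\sqrt p}+\frac{2N}{\sqrt p}\big[\log(4\sqrt p)+2\log(pM)\big]+\frac{4|S|}M .$$
Since $N/\sqrt p=2\sqrt p\,J$, this is at most $C\sqrt p\,h$ by (7). ∎

## 6 Prior Concentration for Forests

It remains to bound $R$. Fix $(\mathcal E,\boldsymbol B)$ and restrict the integral in (3) to the forest $\mathcal E$, with each height within $n^{-1/2}$ of its value $\beta$ in $\boldsymbol B$. Each restriction has probability at least $cn^{-1/2}e^{-\beta^2/\tau^2}$, and $f$ moves by at most $Tn^{-1/2}$. Therefore
$$R\le C\inf_{\mathcal E,\boldsymbol B}\Big\{n\|f_{\mathcal E,\boldsymbol B}-f_0\|_n^2+|\boldsymbol B|^2+K(\mathcal E)\log n+\log\frac1{\pi(\mathcal E)}\Big\}.\tag{8}$$

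For $0<\nu\le1$, let $\mathcal H^\nu$ be the set of functions with $\|f\|_\infty\le1$ and $|f(x)-f(y)|\le|x-y|^\nu$. For a Galton-Watson prior, define
$$\varepsilon_n^2=\min_{k\ge1}\Big\{k^{-2\nu/p}+\frac{k\log n+I(k)}n\Big\}.\tag{9}$$
Since $I(k)$ is finite for every $k$, we have $\varepsilon_n\to0$.

**Lemma 6.1.** *Let $(q_d)$ be non-increasing with $q_0\le\alpha<1$. For every design and every $f_0\in\mathcal H^\nu$, we have $R\le Cn\varepsilon_n^2$, where $C$ also depends on $p$ and $\alpha$.*

*Proof.* Let $k$ attain the minimum in (9), and put $\ell=\lfloor p^{-1}\log_2k\rfloor$. The dyadic cubes of side $2^{-\ell}\le2k^{-1/p}$ are the leaves of a complete binary tree with $2^{\ell p}\le k$ leaves. Delete the splits that leave one side without data. This can only reduce the depths of the remaining splits, so the resulting tree has prior probability at least $e^{-W(k)}(np)^{-k}(1-\alpha)^k$.

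Give each of its leaves a value of $f_0$ on the corresponding cube. Let the other trees be single leaves of height zero. Now apply (8) and Lemma 4.1. ∎

## 7 Posterior Concentration for Every Tree Prior

We can now state the main result.

**Theorem 7.1** (Oracle inequality for every prior). *Assume (G). Let $n$, $p$, the design, $f_0$ and $\pi$ be arbitrary, and put $\kappa_p=\sqrt p\,\log^4(2p)$. For all $r\ge R$,*
$$\mathbb E_0\,\Pi\Big(D+\sum_{t=1}^T\sum_{\Omega\in\mathcal T_t}\log(1+|\Omega|)>C\kappa_p\,r\ \Big|\ Y\Big)\le Ce^{-r},\tag{10}$$
*where $D=n\|f-f_0\|_n^2$ and $C$ depends only on $T$ and $\tau$. In particular, if $\hat f$ is the posterior mean,*
$$\mathbb E_0\|\hat f-f_0\|_n^2\le\mathbb E_0\int\|f-f_0\|_n^2\,d\Pi(f\mid Y)\le C\kappa_p\frac Rn .$$

*Proof.* See Section 9.1.

For fixed $p$, any prior mass calculation for such a forest is thus already a posterior concentration theorem, with no logarithm lost. The second term in (10) shows that the posterior also keeps the trees small.

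As an illustration, suppose that $\pi(\mathcal E)\ge e^{-CK(\mathcal E)\log n}$ for all $\mathcal E$. This holds for the original BART prior with any $\alpha\in(0,1)$ and $\gamma\ge0$. It also holds if each tree has a size that is *uniform* on its possible values and is uniform given its size, since there are at most $(4np)^k$ trees with $k$ leaves. By (8), the posterior risk is then at most a constant times
$$\inf_{\mathcal E,\boldsymbol B}\Big\{\|f_{\mathcal E,\boldsymbol B}-f_0\|_n^2+\frac{K(\mathcal E)\log n+|\boldsymbol B|^2}n\Big\}.$$

The dependence on $p$ cannot be improved, apart from logarithms. The example uses a sparse mixture at the limit of detectability, in the manner of Ingster (1997).

**Proposition 7.1.** *In model (G) with $T=1$ and $\tau^2=1/2$, for all large $p$ there are a design, a prior $\pi$ and an $f_0$ such that*
$$\mathbb E_0\int\|f-f_0\|_n^2\,d\Pi(f\mid Y)\ge c\,\frac{\sqrt p}{\log p}\,\frac Rn .$$

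*Proof.* Let $n=p$ and $f_0=0$, and let $x_i$ be the $i$-th unit vector. With probability $1/n$ the tree is a single leaf, so $R\le C\log n$ by (8). Otherwise each point is cut off as a singleton independently with probability $n^{-1/2}$, and the remaining points form one leaf.

Let $1+\xi_i$ be the ratio of the $\mathcal N(0,3/2)$ and $\mathcal N(0,1)$ densities at $Y_i$. The $\xi_i$ are iid and centered, have finite variance, and satisfy $\xi_i\ge-1$. The integrated likelihood ratio of any leaf is at least $(1+n/2)^{-1/2}$. Hence
$$\int\Lambda\,d\Pi\ge\tfrac12(1+n/2)^{-1/2}\prod_i(1+\xi_i/\sqrt n).$$
For $n\ge4$, the logarithm of the product is at least $n^{-1/2}\sum\xi_i-n^{-1}\sum\xi_i^2=O_P(1)$.

Trees with fewer than $\sqrt n/2$ singletons have prior probability at most $1/n+e^{-\sqrt n/8}$. Their posterior probability is therefore $O_P(n^{-1/2})$. Given the tree, the height of each singleton has posterior variance $1/3$. Thus $\mathbb E_0\int D\,d\Pi(\cdot\mid Y)\ge(1-o(1))\sqrt p/6$. ∎

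For the priors used in practice the dimension matters much less, and the likelihood can be more general.

**Theorem 7.2** (Branching priors and minimal leaf sizes). *Assume (G), (V) or (B), and one of the following.*

*(a) The prior $\pi$ is a Galton-Watson prior with $q_d\le\alpha<1$ for all $d$.*

*(b) Under $\pi$, every leaf contains at least $C_*\log(2p)$ points, for a sufficiently large constant $C_*$.*

*Then (10) holds for all admissible $r$, with $\kappa_p$ replaced by $\log^a(2p)$. In case (a), $a$ depends only on $\alpha$, and $C$ also depends on $\alpha$. In case (b), $a=1$.*

*Proof.* See Section 9.2.

The splitting probabilities therefore matter only through underfitting. The next theorem measures their effect exactly.

**Theorem 7.3** (The exact rate). *Assume (G). Fix $p$, $\nu\in(0,1]$ and a Galton-Watson prior with $(q_d)$ non-increasing and $q_0<1$. Let $\varepsilon_n$ be given by (9). There are $c,C>0$, not depending on $n$, such that the following hold.*

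*(i) Uniformly over designs and over $f_0\in\mathcal H^\nu$, $\ \mathbb E_0\Pi(\|f-f_0\|_n>C\varepsilon_n\mid Y)\to0$.*

*(ii) On the lattice $\{1/N,\dots,N/N\}^p$, with $n=N^p$, there are $f_0=f_{0,n}\in\mathcal H^\nu$ for which $\mathbb E_0\Pi(\|f-f_0\|_n\le c\,\varepsilon_n\mid Y)\to0$.*

*Proof.* See Section 9.3.

**Corollary 7.1.** *In the setting of Theorem 7.3, the following are equivalent.*

*(a) The posterior concentrates at the rate $(\log n/n)^{\nu/(2\nu+p)}$, uniformly over designs and over $\mathcal H^\nu$.*

*(b) $\mathbb P(K_\infty\ge k)\ge e^{-Ck\log k}$ for some $C$ and all $k$.*

*(c) $q_d\ge e^{-C(d+1)}$ for some $C$ and all $d$.*

*No prior in this class has a faster uniform rate.*

*Proof.* Lemma 4.1 and the inequality $W(2^{d+1})\ge2^d\log(1/q_d)$ show that (b) and (c) are equivalent. Put $k_n=(n/\log n)^{p/(2\nu+p)}$. Taking $k=\lceil k_n\rceil$ in (9) shows that (b) implies (a).

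Conversely, (a) and Theorem 7.3(ii) force $\varepsilon_n\lesssim k_n^{-\nu/p}$ along $n=N^p$. The minimizer $k$ in (9) then satisfies $k\gtrsim k_n$ and $I(k)\lesssim k_n\log k_n$. The function $I$ is non-decreasing, and consecutive values of $k_{N^p}$ have bounded ratios. This gives (b). The last claim follows from Theorem 7.3(ii) and $I\ge0$. ∎

Condition (b) is (1) reversed. The original BART prior satisfies it, as do the critical and supercritical priors, while the prior of RS19 lies on its boundary. When deep trees are needed, the difference between the two priors can decide consistency.

**Proposition 7.2.** *Assume (G). Let $p=m^2$, $n=2m^3$ and $f_0(x)=\max_jx_j$. Place half of the design points at the origin and $m$ at each unit vector. As $m\to\infty$:*

*(i) if $q_d=\alpha(1+d)^{-\gamma}$, then $\mathbb E_0\int\|f-f_0\|_n^2\,d\Pi(f\mid Y)\le n^{-1/3}(\log n)^{O(1)}$;*

*(ii) if $q_d\le\alpha^d$ with $\alpha<1$, then $\mathbb E_0\Pi(\|f-f_0\|_n^2\ge1/6\mid Y)\to1$.*

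*Proof.* The tree that cuts off the unit vectors one at a time represents $f_0$ on the design. In case (i), (8) gives $R\lesssim p\log n$. Integrating the bound of Theorem 7.2 over $r$ proves the claim.

In case (ii), Jensen's inequality gives $R\le1+n(1+T\tau^2)$, so we may take $r\asymp n$. The path to the origin in a given tree has at least $s=\lceil p/(2T)\rceil$ splits with prior probability at most $\alpha^{s(s-1)/2}$. Since $s^2\asymp n^{4/3}$, this event is negligible. Each split on the path removes just one unit vector. Off a negligible set, at least half of the unit vectors therefore share the leaf of the origin in every tree. With $y=f(0)$, we get $\|f-f_0\|_n^2\ge y^2/2+(1-y)^2/4\ge1/6$. ∎

## 8 Discussion

We have shown that independent step heights and the geometry of axis-parallel splits are enough to keep a Bayesian forest from overfitting. The prior on partitions only has to put enough mass on one good forest. For Galton-Watson priors in Gaussian regression, formula (9) confirms the suggestion of Coram and Lalley (2006) that long tails help, up to the point where the Occam term $k\log n$ takes over. Beyond that point they do no harm to the rate.

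Theorem 7.1 does not extend to all likelihoods without some condition such as those in Theorem 7.2. In model (B), take $T=1$, $f_0=0$ and distinct design points, and divide the prior mass equally between the single leaf and the tree with $n$ leaves. Their integrated likelihood ratios are $O_P(n^{-1/2})$ and exactly $1$. The posterior therefore selects the saturated tree, although $R\lesssim\log n$. This is the exceptional case found by Diaconis and Freedman (1993).

Our results concern the in-sample norm, as in RS19, and we have not optimized the constants. Their sharp dependence on $T$ remains open, as does the analogous question for oblique and soft splits.

## 9 Proofs of Theorems 7.1–7.3

### 9.1 Proof of Theorem 7.1

Let $\delta\in(0,1]$ and $M\ge M_0$ satisfy
$$\sqrt p\,\log(2pM)\le\delta^2M.\tag{11}$$
We discard the negligible sets of Corollary 5.1, of Lemma 5.5 with the function $H$ from Lemma 5.6, and of Lemma 5.3 applied in each tree to the leaves with at most $M$ points.

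Fix a tree $\mathcal T_t$, and use the notation $S,\Phi,h,J$ of Lemma 5.6 and its proof. Applying Lemma 5.5 to $U_1$ and $U_2$ gives
$$\sum_{i\in S}u_i^2\le C\Big[\sqrt{\sqrt p\,\Phi\,(h+z)}+\sqrt p\,(h+z)\Big]\le C\Big[\delta\Phi+\frac{\sqrt p\,(h+z)}\delta\Big].$$
By (11), $\sqrt p\,h/\delta\le\delta(M+\Phi)$ and $\sqrt p\,z/\delta\le Mz$. The right side is therefore at most $C(\delta\Phi+Mz)$.

Lemma 5.3 and (2) now give $|S|\le C(\delta\Phi+Mz)$. The tree has at most $|S|$ small leaves, and it has $J\le2\Phi/M\le2\delta\Phi$ large ones. Summing over the trees,
$$K(\mathcal E)\le C_2\,[\delta\,\Phi_M(\mathcal E)+Mz],$$
where $C_2$ does not depend on $\delta$ or $M$.

Choose $\delta=\min\{1,1/(2C_2A)\}$, which is of order $1/\log(2p)$. Then (11) holds with $M=C\sqrt p\,\log^3(2p)$ for a large enough $C$. Substituting the last display into (6),
$$D+\tfrac12\Phi_M(\mathcal E)\le C(A+1)Mz\le C\kappa_p\,r .$$
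Since $\Phi_M\ge\Phi_1$, the bound (10) follows from (4). Integrating (10) over $r\ge R\ge1$ bounds the posterior risk, and Jensen's inequality gives the bound for $\hat f$. ∎

### 9.2 Proof of Theorem 7.2

In case (a), apply Lemma 5.4 to each tree with $\delta=\min\{1,1/(2A)\}$ and $M=\max(M_0,m_1)$. Off a negligible set,
$$AK(\mathcal E)\le\tfrac12\Phi_M(\mathcal E)+TAC_\alpha m_1^2z .$$
Then (6) gives $D+\frac12\Phi_M\lesssim(Am_1^2+M)z$, and $m_1$ is at most a constant times a power of $\log(2p)$.

In case (b), take $M=\max(M_0,4A)$, and choose $C_*$ so that $C_*\log(2p)\ge M$. By (2), $\Phi_M\ge KM/2\ge2AK$. Then (6) gives $D+\frac12\Phi_M\le CMz$.

In both cases we conclude with (4). ∎

### 9.3 Proof of Theorem 7.3

Constants in this proof may depend on $p$, $\nu$ and $q_0$. By Lemma 6.1, we can use one value $r=Cn\varepsilon_n^2\to\infty$ for all designs and all $f_0\in\mathcal H^\nu$. Part (i) is then immediate from Theorem 7.1.

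For part (ii), we show that the posterior has too few leaves to resolve a suitable oscillation. Deriving lower bounds from small prior probabilities follows Castillo (2008). A different lower bound for BART, under exponentially decaying splitting probabilities, is in Heo and Jeong (2026).

*Step 1: few boxes.* Let $k_1=\lceil(2/\varepsilon_n^2)^{p/(2\nu)}\rceil\to\infty$. By (9),
$$k_1\log n+I(k_1)\ge n\varepsilon_n^2/2 .$$
Put $b=\nu/(2\nu+p)$. Then (9) also gives $\varepsilon_n\ge n^{-b}$, so $k_1\lesssim n^{1-2b}$.

We claim that, off a negligible set, $f$ agrees at all but $o(n)$ design points with a linear combination of at most $C_3k_1$ indicators of boxes. Both $C_3$ and the $o(n)$ term are uniform over $f_0\in\mathcal H^\nu$.

Suppose first that $k_1\log n\ge n\varepsilon_n^2/4$. By Section 9.1, $\Phi_1(\mathcal E)\le Ck_1\log n$ off a negligible set. At most $Ck_1/b$ leaves then have more than $n^b$ points. The other leaves together contain at most $Cn^bk_1\log n=o(n)$ points.

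Otherwise $I(k_1)\ge n\varepsilon_n^2/4>k_1\log n$. For $n\ge16$ and every integer $j\geq 1$, Lemma 4.1 gives
$$I(jk_1)\ge j\,[I(k_1)-k_1\log4]\ge jn\varepsilon_n^2/8 .$$
For a large constant $j$, the event that some tree has at least $jk_1$ leaves is thus negligible. This proves the claim.

*Step 2: an oscillating truth.* Let $m=\lfloor N/(C_4k_1^{1/p})\rfloor$, where $C_4^p=2\cdot4^pC_3$. Both $m$ and $N/m$ tend to infinity. Define
$$f_0(x)=a\prod_{j=1}^p\sin(\pi Nx_j/m),\qquad a=c\,(m/N)^\nu\asymp\varepsilon_n .$$
We have $|f_0(x)-f_0(y)|\le a\min\{2,\pi\sqrt p\,(N/m)|x-y|\}$, so $f_0\in\mathcal H^\nu$ when $c$ is small.

Cover all but $o(n)$ lattice points with disjoint cubes of $(2m)^p$ points each. The average of $f_0^2$ over each cube is $2^{-p}a^2$.

On a given cube, the indicator of a box is constant in some variable, unless the box has an endpoint within the range of the cube in every variable. The latter happens for at most $2^p$ cubes per box. Discard these cubes for all the boxes of Step 1. They contain at most $2^pC_3k_1(2m)^p\le n/2$ points.

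Divide each remaining cube into groups $\{x+(m/N)e:e\in\{0,1\}^p\}$, and discard the groups that contain one of the $o(n)$ exceptional points. On a group, $f_0$ has constant modulus and changes sign with each coordinate of $e$. It is therefore orthogonal on that group to every function that is constant in some variable. In particular, it is orthogonal to $f$ on every remaining group, so the sum of $(f-f_0)^2$ over such a group is at least that of $f_0^2$. Summing over the groups,
$$n\|f-f_0\|_n^2\ge2^{-p}a^2\big(n/2-o(n)\big)-2^pa^2\,o(n)>c\,n\varepsilon_n^2$$
off a negligible set, for all large $n$. An application of (4) completes the proof. ∎
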